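# The Price of Positive Definiteness in Multiscale Dependence Estimation over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet estimators of cross-nodal dependence must separate the scales, and they must be positive semidefinite to describe a possible dependence structure. We determine when these requirements conflict. The setting is a Gaussian locally stationary wavelet process with finitely many Daubechies scales, whose spectra are constant over a window of $N$ observations. For a complete network on $n\sim yN$ nodes, we consider all estimators of a coherence matrix that return a correlation matrix, and measure their error along the worst fixed direction. We obtain the exact leading constant of the minimax error near independence. It is positive precisely when $y$ exceeds an explicit gap between an arithmetic and a harmonic mean. This threshold is finite at every scale except the finest, whereas estimators allowed to be indefinite remain consistent for every $y$. A related attenuation bound holds on regular networks of degree proportional to $N$ and subexponential size. For quadratic estimators with vanishing cross-scale leakage, at scales other than the finest, a Hellinger distance gives the sharp clique size, relative to $N$, at which covariance selection becomes infeasible on chordal networks of subexponential size.

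*Keywords:* covariance selection; minimax lower bounds; random matrices; spectral estimation; wavelets

# 1 Introduction

Dependence between the nodes of a financial or neural network often differs from one time scale to another. Locally stationary wavelet processes (Nason et al. 2000, Park et al. 2014) describe it through one spectral matrix per scale. Since wavelets overlap in frequency, the periodogram at one scale receives power from the others. The standard correction subtracts this leakage, but its output can be indefinite and is regularised in practice (Taylor et al. 2019).

The difficulty is acute for the Net-LSW process of Jiménez-Varón, Knight & Nunes (2026), henceforth JKN. They impose a known network by covariance selection, and report that indefinite corrected periodograms obstruct this step (their Section 5.6). Building on Wu et al. (2026), they propose a subprocess periodogram which is always positive semidefinite, and state that it is consistent. Their application has 83 nodes, while their recommended bandwidth averages 121 time points. It is therefore natural to ask how far positivity and scale separation can be combined when the network and the window have comparable sizes.

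The closest earlier results concern variance components. LaMotte (1973) and Pukelsheim (1981) showed that nonnegative unbiased quadratic estimators exist only exceptionally. Hill & Thompson (1978) studied how often the usual multivariate estimator is indefinite, and Fan & Johnstone (2019) derived limiting spectra for given quadratic estimators. In quantum tomography, Schwemmer et al. (2015) showed that positivity forces finite-sample bias. To our knowledge, earlier work gives neither a dimension threshold for all positive estimators at an interior parameter value, nor the optimal threshold over corrected quadratic estimators.

Our first contribution concerns **arbitrary estimators**. On a complete network, we find the exact local minimax error of correlation-matrix-valued estimators along fixed directions (Theorem 3.1). Above an explicit number $\gamma_j$ of nodes per observation, none is uniformly consistent at scale $j$, although an indefinite estimator is. Below $\gamma_j$ this obstruction vanishes to first order. Proposition 3.1 gives a related bound on regular networks, which need not contain large cliques.

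Our second contribution concerns **corrected periodograms**. For $j\geq2$, we find the largest clique size per observation, $\kappa_j$, at which a quadratic estimator with vanishing leakage can be passed to covariance selection on a chordal network (Theorem 4.1). For two equally strong Haar scales, $\kappa_2\approx0.138$.

We work with Gaussian processes, finitely many Daubechies scales and time-constant spectra. The lower bounds then also hold for larger, time-varying classes. Section 2 sets up the problem, Sections 3 and 4 state the results, and Section 5 gives examples. The Supplementary Material contains the proofs.

# 2 Background

## 2.1 Network and Data Notation

Let $\mathcal G$ be a known network on $n$ nodes, and fix $J\geq2$. We consider

$$X_t=\sum_{\ell=1}^J\sum_{k\in\mathbb Z}W_\ell\,\psi_{\ell,k}(t)\,\xi_{\ell,k},$$

where the $\psi_{\ell,k}$ are discrete non-decimated Daubechies wavelets, $W_\ell$ is diagonal and nonnegative, and the $\xi_{\ell,k}\sim N_n(0,\Lambda_\ell)$ are independent. Each $\Lambda_\ell$ is a correlation matrix whose inverse vanishes at non-edges. The scale-$\ell$ spectrum is $S_\ell=W_\ell\Lambda_\ell W_\ell$, and its coherence matrix is $\Lambda_\ell$.

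An estimator is a function of the $N\times n$ matrix $X$ of $N$ consecutive observations. Fix powers $s_1,\dots,s_J>0$. The *reference process* has $S_\ell=s_\ell I$. We write $\|\cdot\|$ for the operator norm and $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g$. Limits are as $N\to\infty$ unless indicated otherwise.

## 2.2 Brief Review of Cross-Scale Leakage

The squared gain of the scale-$\ell$ wavelet is

$$\phi_\ell(\omega)=2^\ell|m_0(2^{\ell-1}\omega+\pi)|^2\prod_{i=0}^{\ell-2}|m_0(2^i\omega)|^2,$$

where the low-pass filter $m_0$ vanishes only at $\pi$ (Daubechies 1992).

**Definition 2.1.** Put $f=\sum_\ell s_\ell\phi_\ell$. The *share* of scale $\ell$ is $r_\ell=s_\ell\phi_\ell/f$, and $\bar r_\ell=\max_\omega r_\ell(\omega)$.

The $\phi_\ell$ have distinct degrees and vanish to the same order at zero, which is the only zero of $\phi_1$. Also $\phi_\ell(\pi)=0$ for $\ell\geq2$. Hence the shares are continuous and linearly independent, and

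$$\sum_\ell r_\ell=1,\qquad \min r_1>0,\qquad r_1(\pi)=1,\qquad \bar r_j<1\quad(j\geq2).\tag{1}$$

A *quadratic estimator* has the form $\widehat S=X^\top QX$ for a deterministic symmetric $Q$. This covers linearly smoothed wavelet periodograms, with or without correction. Writing $T(g)$ for the $N\times N$ Toeplitz matrix with symbol $g$, we have

$$\mathbb E\widehat S=\sum_\ell a_\ell S_\ell,\qquad a_\ell=\operatorname{tr}\{QT(\phi_\ell)\}.\tag{2}$$

**Remark 1 (The subprocess periodogram).** Estimator (29) of JKN has $a_\ell=4^{-j}\langle\phi_j^3\phi_\ell\rangle/\langle\phi_j^2\rangle>0$ for every $\ell$. For fixed $n$, it converges to (2) at interior times by ergodicity. With two Haar scales and $j=1$, the limit is $(35S_1+7S_2)/48$. Their Propositions 5.4 and 5.5 therefore do not hold as stated.

For $j\geq2$, a different filter cannot repair this. Since $s_jT(\phi_j)\preceq\bar r_jT(f)$, every $Q\succeq0$ satisfies

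$$\sum_{\ell\neq j}s_\ell a_\ell\geq s_ja_j(1-\bar r_j)/\bar r_j .$$

This is the classical obstruction of LaMotte (1973). It leaves two options: nonlinear estimators, and quadratic estimators that are positive only with high probability. We treat them in turn.

# 3 Limits for Arbitrary Coherence Estimators

The proofs for this section are in Supplementary Material, Section B. Call an estimator *valid* if its value is always positive semidefinite with unit diagonal. Any coherence estimate obtained from covariance selection is valid, as is one obtained by clipping eigenvalues and rescaling.

## 3.1 The Exact Local Minimax Error

**Definition 3.1.** For $0<\delta\leq1/6$, let $\mathcal P_\delta$ contain the processes with $\|\Lambda_\ell-I\|\leq\delta$ and $\|W_\ell^2/s_\ell-I\|\leq\delta$ for all $\ell$. The *directional risk* at scale $j$ is

$$\mathcal R_N(\delta)=\inf_{\widehat\Lambda\ \mathrm{valid}}\ \sup_{\mathcal P_\delta}\ \sup_{|v|=1}\ \mathbb E\,\big|v^\top(\widehat\Lambda-\Lambda_j)v\big|.$$

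The supremum over $v$ is outside the expectation. Thus we ask only that the standardised scale-$j$ variance of each fixed portfolio be estimated well, which is much weaker than consistency in operator norm.

For $b\in\mathbb R^J$ put $h_b=\sum_\ell b_\ell r_\ell$. Define

$$\sigma_y(h)=\inf_{x>\max(0,\max h)}\Big\{x+\frac1y\Big\langle\frac{h^2}{x-h}\Big\rangle\Big\},\qquad B_j(y)=\sup_{|b|_\infty\leq1}\{b_j-\sigma_y(h_b)\}.$$

Let $\mathcal U_j$ be the set of strictly positive functions $u=-r_j+\sum_{\ell\neq j}c_\ell r_\ell$ with real $c_\ell$, and put

$$\gamma_j=\inf_{u\in\mathcal U_j}\big\{\langle u\rangle-\langle1/u\rangle^{-1}\big\},\qquad\inf\emptyset=\infty.$$

**Theorem 3.1 (Price of positivity).** *In the setting of Section 2.1, let $\mathcal G$ be complete and $n/N\to y\in(0,\infty)$.*

*(i) The risk satisfies*

$$\lim_{\delta\downarrow0}\liminf_{N\to\infty}\frac{\mathcal R_N(\delta)}{\delta}=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\frac{\mathcal R_N(\delta)}{\delta}=B_j(y).$$

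*(ii) We have $B_j(y)>0$ if and only if $y>\gamma_j$. Moreover, $\gamma_1=\infty$, while for $j\geq2$*

$$\gamma_j\leq4\langle r_j^2\rangle/(1-\bar r_j)^2<\infty.\tag{3}$$

*(iii) If the validity requirement is dropped, the risk tends to zero for every $y$ and every $\delta\leq1/6$.*

The risk is nondecreasing in $\delta$. Hence, for $y>\gamma_j$, it stays away from zero on every fixed neighbourhood $\mathcal P_\delta$, although all spectra there are well conditioned. The lower bound also holds on any network containing a clique of size $yN+o(N)$: perturb only the clique, and restrict the estimator to it.

The proof hides a weak factor in a random direction, a device familiar from spiked covariance testing (Onatski et al. 2013). A positive matrix of trace $n$ can respond to that factor only as strongly as the top eigenvalue of a score matrix allows. The matching estimator combines functions of score matrices concentrated near their upper spectral edges. Montanari & Sen (2016) use a related construction for semidefinite programs.

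## 3.2 Regular Networks

Starting from the reference process, vary a single entry $\Lambda_\ell^{(p,q)}=\Lambda_\ell^{(q,p)}$ on an edge. This respects the network. Define the *response* of an estimator $\widehat\Lambda$ to scale $\ell$ by

$$R_\ell=\text{the average over edges }(p,q)\text{ of }\ \partial\,\mathbb E\widehat\Lambda^{(p,q)}/\partial\Lambda_\ell^{(p,q)},$$

evaluated at the reference process. An unbiased estimator of $\Lambda_j$ has $R_\ell=\mathbf 1\{\ell=j\}$.

**Proposition 3.1 (Unavoidable attenuation).** *Let $\mathcal G$ be $d$-regular, with $d/N\to y\in(0,\infty)$ and $\log n=o(N)$. Every sequence of valid estimators satisfies $\limsup\sum_\ell b_\ell R_\ell\leq\sigma_y(|h_b|)$ for each $b\in\mathbb R^J$. In particular,*

$$\limsup R_j\leq\bar r_j+2\sqrt{\langle r_j^2\rangle/y}.\tag{4}$$

For $j\geq2$, the right side is below one once $y$ exceeds the bound in (3).

# 4 Limits for Corrected Periodograms

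The proofs for this section are in Supplementary Material, Section C. Covariance selection, as in Stage 3 of Algorithm 1 of JKN, has a solution exactly when some positive definite matrix agrees with its input on the diagonal and the edges (Dempster 1972, Grone et al. 1984). We then call it *feasible*.

**Definition 4.1.** For $j\geq2$, let

$$\kappa_j=\min\Big\{\big\langle(1-\sqrt w)^2\big\rangle:\ w=\sum_{\ell\neq j}c_\ell r_\ell\geq0,\ c_\ell\in\mathbb R\Big\}.$$

This is a squared Hellinger distance, after whitening, from the reference spectrum to the spectra that omit scale $j$. The minimum exists by coercivity. Linear independence gives $\kappa_j>0$, and taking a small multiple of $r_1$ gives $\kappa_j<1$.

**Theorem 4.1 (Feasibility threshold).** *In the setting of Section 2.1, let $j\geq2$ and let the clique number $k$ of $\mathcal G$ satisfy $k/N\to y\in(0,\infty)$.*

*(i) Suppose $y>\kappa_j$. For every sequence of quadratic estimators with $a_j=1$ and $a_\ell\to0$ for $\ell\neq j$, the probability of feasibility under the reference process tends to zero.*

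*(ii) Suppose $y<\kappa_j$, $\mathcal G$ is chordal and $\log n=o(N)$. For large $N$ there are exactly unbiased quadratic estimators of $S_j$ for which the probability of feasibility tends to one. This holds uniformly over spectra with $S_j\succ0$ and $S_\ell/s_\ell\preceq S_j/s_j$ for all $\ell$.*

Part (i) places no restriction on the size or structure of $Q$. It therefore covers every deterministic choice of filters, tapers, smoothing weights and linear correction within the window.

**Corollary 4.1.** *In the setting of Theorem 3.1, let $j\geq2$ and $y<\kappa_j$. Then $\mathcal R_N(\delta)\to0$ for every sufficiently small fixed $\delta$. Consequently $0<\kappa_j\leq\gamma_j$.*

# 5 Haar Examples

**Two equally strong scales.** For $J=2$ and $s_1=s_2$, we have $r_1=\{1+8\cos^4(\omega/2)\}^{-1}$. Substituting $t=\tan(\omega/2)$ gives $\langle r_1\rangle=\sqrt2/3$. Gauss's formula for the arithmetic-geometric mean gives $\langle\sqrt{r_1}\rangle=1/\operatorname{AGM}(\sqrt2,\sqrt3)$. Thus

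$$\kappa_2=1-\frac{\langle\sqrt{r_1}\rangle^2}{\langle r_1\rangle}=1-\frac{3}{\sqrt2\,\operatorname{AGM}(\sqrt2,\sqrt3)^2}\approx0.138.$$

Even the best correction asymptotically needs more than seven observations per clique node. Taking $u=cr_1-r_2$ with $c\downarrow8$ gives $\gamma_2\leq3\sqrt2-1$.

**White noise.** Here $s_\ell=2^{-\ell}$ for all $\ell\geq1$, and $f=1$. Although there are infinitely many scales, the lower-bound proofs apply unchanged when only scale $j$ is perturbed, since they then involve only $f$ and $\phi_j$. For $j\geq2$,

$$r_j(\omega)\leq r_2(2^{j-2}\omega)\leq16/27,\qquad\langle r_j\rangle=2^{-j}.$$

The bound in (3) is then less than $15\cdot2^{-j}$. For fixed $j\geq2$, no valid estimator on a complete network is uniformly directionally consistent near white noise when $y>15\cdot2^{-j}$.

# 6 Discussion

Beyond the finest scale, positivity and scale separation are compatible only up to a finite number of clique nodes per observation. The constant is $\kappa_j$ for quadratic estimators and, to first order near independence, $\gamma_j$ for arbitrary ones.

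The results have three limits. Theorem 3.1 does not exclude entrywise consistency of a valid nonlinear estimator. Our constructions use the reference powers and are analysed for constant spectra. Finally, for $\kappa_j\leq y\leq\gamma_j$ we show that the limiting risk is $o(\delta)$, but do not determine whether it vanishes for fixed $\delta$.

# Supplementary Material

Throughout, $G$ denotes a matrix of independent standard normal entries. An event is *overwhelming* if its complement has probability $O(e^{-cN})$ for some $c>0$. We use the standard fact that the singular values of an $N\times n$ matrix $G$ lie within $\sqrt n+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$.

# A Preliminary Results

## A.1 Whitening

Put $Y=T(f)^{-1/2}X$, $P_\ell=T(f)^{-1/2}T(s_\ell\phi_\ell)T(f)^{-1/2}$ and $\Delta_\ell=S_\ell/s_\ell-I$. Then $Y$ is Gaussian with covariance

$$I+\sum_\ell P_\ell\otimes\Delta_\ell.\tag{5}$$

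Let $L$ bound the degrees of the $\phi_\ell$. For continuous even $g$, let $C(g)$ be the real circulant of order $N+L$ whose eigenvalues are the values of $g$ at the Fourier frequencies. If $E$ embeds the first $N$ coordinates, then $T(\phi_\ell)=E^\top C(\phi_\ell)E$. Hence $U=C(f)^{1/2}E\,T(f)^{-1/2}$ is an isometry, and

$$P_\ell=\mathsf T(r_\ell),\qquad\text{where }\mathsf T(g)=U^\top C(g)U.$$

The matrix $\mathsf T(g)$ is a compression of $C(g)$ of fixed codimension. Its eigenvalues therefore lie in $[\min g,\max g]$. By interlacing, their empirical distribution converges to the law of $g(\omega)$ for uniform $\omega$. Also

$$N^{-1}\operatorname{tr}\{\mathsf T(g)\mathsf T(g')\}\to\langle gg'\rangle.\tag{6}$$

## A.2 Positivity on a Random Subspace

For a symmetric $N\times N$ matrix $A$ with eigenvalues $\alpha_i$, define

$$D(A)=\sup\Big\{\sum_i\frac{\theta\alpha_i}{1+\theta\alpha_i}:\ \theta\geq0,\ I+\theta A\succ0\Big\}.$$

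**Lemma A.1.** *Let $G$ be $N\times n$.*

*(i) If $n+1<D(A)$, then $\mathbb P(G^\top AG\not\succ0)\leq\exp\{-(D(A)-n-1)^2/(8N)\}$.*

*(ii) If $0<\epsilon\leq1/20$, $\epsilon^2N\geq2$ and $n>D(A)+4\epsilon N$, then $\mathbb P(G^\top AG\succ0)\leq2N^2e^{-\epsilon^3N/8}$.*

*Proof.* (i) Let $K$ be a closed subset of the unit sphere, with Gaussian width $w(K)$. Gordon's (1988) inequality and Gaussian concentration show that a uniform $n$-dimensional subspace meets $K$ with probability at most $\exp\{-(\sqrt{N-n-1}-w(K))_+^2/2\}$.

Take $K=\{x:|x|=1,\ x^\top Ax\leq0\}$. For each admissible $\theta$, it lies in the ellipsoid $x^\top(I+\theta A)x\leq1$. Thus $w(K)^2\leq\operatorname{tr}(I+\theta A)^{-1}$, and so $w(K)^2\leq N-D(A)$. Apply the bound to the column space of $G$.

(ii) We may assume $n\leq N$ and $A$ diagonal. Write

$$M=G^\top AG=\sum_i\alpha_ig_ig_i^\top,\qquad M_i=M-\alpha_ig_ig_i^\top,\qquad\nu=\epsilon N.$$

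Let $\zeta_{il}$ be the coordinates of $g_i$ in an eigenbasis of $M_i$, ordered by increasing eigenvalue. For fixed $i$ they are independent standard normals. By the chi-square tail bound, except with the stated probability,

$$\Big|\sum_{l\leq k}(\zeta_{il}^2-1)\Big|\leq\epsilon(k+\nu)\qquad\text{for all }i,k.\tag{7}$$

We show that (7) is incompatible with $M\succ0$.

Suppose both hold. As $n>\nu$, we can choose $\eta>0$ with $\eta\operatorname{tr}(M+\eta I)^{-1}=\nu$. The function $\varphi(x)=\eta/\{\eta+\max(x,-\eta/2)\}$ is nonincreasing with values in $(0,2]$. Interlacing gives $|\operatorname{tr}\varphi(M_i)-\nu|\leq2$. Summation by parts in (7) then gives

$$|g_i^\top\varphi(M_i)g_i-\nu|\leq2+\epsilon(3\nu+2)\leq5\epsilon\nu.\tag{8}$$

We claim that the eigenvalues $\lambda_1\leq\dots\leq\lambda_n$ of $M_i$ satisfy $\lambda_1\geq-\eta/2$. Otherwise $\alpha_i>0$, and interlacing gives $\lambda_2>0$. The identity

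$$\det M=\det M_i\,(1+\alpha_ig_i^\top M_i^{-1}g_i)$$

then forces $\sum_{l\geq2}\zeta_{il}^2/\lambda_l<\zeta_{i1}^2/|\lambda_1|$. It follows that $g_i^\top\varphi(M_i)g_i\leq4\zeta_{i1}^2\leq8\epsilon\nu$, contradicting (8).

Consequently, each $m_i=g_i^\top(M_i+\eta I)^{-1}g_i$ lies in $(\nu/\eta)[1-5\epsilon,1+5\epsilon]$. Also $1+\alpha_im_i>0$, being a ratio of positive determinants. The Sherman–Morrison formula gives

$$n-\nu=\operatorname{tr}\{M(M+\eta I)^{-1}\}=\sum_i\frac{\alpha_im_i}{1+\alpha_im_i}.$$

The value $\theta=\min_im_i$ is admissible for $D(A)$. Replacing $m_i$ by $\theta$ does not decrease a term with $\alpha_i\leq0$. It decreases any other term by at most $\frac14\log\frac{1+5\epsilon}{1-5\epsilon}\leq3\epsilon$. Hence $n\leq D(A)+4\epsilon N$, a contradiction. □

## A.3 The Upper Edge of a Score Matrix

**Lemma A.2.** *Let $h$ be continuous. Let $H$ be symmetric $N\times N$ matrices of bounded norm, with $\lambda_{\max}(H)\leq\max(0,\max h)$, whose spectral distributions converge to the law of $h$. Let $n/N\to y$ and $Z=G^\top HG-(\operatorname{tr}H)I$.*

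*(i) For each $\epsilon>0$, the event $\lambda_{\max}(Z/n)\leq\sigma_y(h)+\epsilon$ is overwhelming.*

*(ii) If $h\not\equiv0$, the spectral distribution of $Z/n$ converges almost surely to a compactly supported law with upper endpoint $\sigma_y(h)$.*

*Proof.* (i) Fix $x>\max(0,\max h)$ and put

$$z=nx+\operatorname{tr}\{xH(xI-H)^{-1}\}+\epsilon n=O(N).$$

For a large fixed integer $K$, let $A=\operatorname{diag}\{-H,\,z(KN)^{-1}I_{KN}\}$. Taking $\theta=1/x$ gives $D(A)\geq n+\epsilon n/(2x)$. Let $G_1$ be an independent $KN\times n$ Gaussian matrix. By Lemma A.1(i) and the singular value bound, the event

$$G^\top HG\prec z(KN)^{-1}G_1^\top G_1\preceq(z+\epsilon n)I$$

is overwhelming. Finally, $(z-\operatorname{tr}H)/n\to x+y^{-1}\langle h^2/(x-h)\rangle+\epsilon$, and $x$ and $\epsilon$ are arbitrary.

(ii) By Silverstein & Bai (1995), the spectral distribution of $G^\top HG/n$ has a deterministic limit $\mu$. Silverstein & Choi (1995, Section 4) show that, for real $u$ above its support, $x(u)=\{\int(u-\lambda)^{-1}d\mu(\lambda)\}^{-1}$ lies outside the support of the law of $h$ and solves

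$$u=x+y^{-1}\langle xh/(x-h)\rangle.$$

Both results permit indefinite $H$. Since $x(u)$ is positive, continuous and tends to infinity with $u$, it exceeds $\max(0,\max h)$. Hence $u-\langle h\rangle/y\geq\sigma_y(h)$. This bounds the endpoint from below, and (i) bounds it from above. □

# B Technical Proofs for Section 3

Write $H_b=\mathsf T(h_b)$ and $Z_b=Y^\top H_bY-(\operatorname{tr}H_b)I$. If $|b|_\infty\leq1$, then $\|H_b\|\leq1$ and $0\leq\sigma_y(h_b)\leq1+2/\sqrt y$.

## B.1 Proof of the Lower Bound in Theorem 3.1(i)

Fix $b$ with $|b|_\infty\leq1$, and abbreviate $H=H_b$ and $\sigma=\sigma_y(h_b)$. Here constants $C$ do not depend on $\delta$ or $N$, and $\delta$ is small.

**The prior.** Put $t=\delta/(1+\delta)^2$. Draw $v$ from $N_n(0,I/n)$ conditioned on $|v|^2\leq1+\delta$, and set

$$S_\ell=s_\ell(I+tb_\ell vv^\top).$$

We have $t|v|^2\leq\delta/(1+\delta)$ and $\|vv^\top-\operatorname{diag}(v_p^2)\|\leq|v|^2$. Therefore $\|\Lambda_\ell-I\|\leq t|v|^2/(1-t|v|^2)\leq\delta$, and the process belongs to $\mathcal P_\delta$. Since $|v|^2\to1$ and $\max_pv_p^2\to0$ in probability,

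$$\mathbb E\,v^\top\Lambda_jv=1+tb_j+o(1).\tag{9}$$

**The posterior.** By (5), the log-likelihood ratio against the reference process is

$$\frac t2v^\top Y^\top H(I+t|v|^2H)^{-1}Yv-\frac12\log\det(I+t|v|^2H).$$

Expanding in $t$ gives $\frac t2v^\top Z_bv$, plus the remainder

$$\frac12\sum_{k\geq2}(-1)^{k-1}t^k\big\{|v|^{2k-2}v^\top Y^\top H^kYv-k^{-1}|v|^{2k}\operatorname{tr}H^k\big\}.$$

On the support of the prior, termwise differentiation bounds the norm of its Hessian in $v$ by $C\delta^2(\|Y\|^2+N)$.

We can realise the data as

$$Y=G+\{(I+t|v|^2H)^{1/2}-I\}\,Gvv^\top/|v|^2,$$

so that $\|Y-G\|\leq\delta\|G\|$. By Lemma A.2(i), the event

$$\Omega=\{\|Y\|^2\leq CN,\ \lambda_{\max}(Z_b)\leq n(\sigma+C\delta)\},$$

which depends only on $Y$, is overwhelming under the joint law.

On $\Omega$, the negative log posterior density has Hessian at least $n(1-\delta\sigma-C\delta^2)I$. The inequality of Brascamp & Lieb (1976) states that a density $e^{-V}$ on a convex set, with $\nabla^2V\succeq\lambda I\succ0$, has covariance at most $\lambda^{-1}I$. The posterior is symmetric under $v\mapsto-v$, so on $\Omega$

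$$\mathbb E(vv^\top\mid Y)\preceq n^{-1}(1+\delta\sigma+C\delta^2)I.$$

**Use of positivity.** A valid estimator is positive semidefinite with trace $n$. In particular $v^\top\widehat\Lambda v\leq2n$, so the complement of $\Omega$ is negligible. Therefore

$$\mathbb E\,v^\top\widehat\Lambda v=\mathbb E\operatorname{tr}\{\widehat\Lambda\,\mathbb E(vv^\top\mid Y)\}\leq1+\delta\sigma+C\delta^2+o(1),$$

uniformly over valid estimators. Subtracting this from (9), and conditioning on $v$, gives

$$(1+\delta)\mathcal R_N(\delta)\geq\delta(b_j-\sigma)-C\delta^2-o(1).$$

Let $N\to\infty$, then $\delta\downarrow0$, and take the supremum over $b$. □

## B.2 A Normalisation Lemma

For $c>0$, let $\operatorname{corr}_c(S)$ have entries $S_{pq}/\sqrt{\max(S_{pp},c)\max(S_{qq},c)}$.

**Lemma B.1.** *Let $n\asymp N$. Let $\widehat S$ be a sum of boundedly many polynomials, each in one matrix $Y^\top A_iY/N$ with $A_i$ symmetric. Suppose the degrees, coefficients and norms $\|A_i\|$ are bounded. Uniformly over centred Gaussian $Y$ with covariance at most $2I$ and over unit vectors $v$, the norm $\|\widehat S\|$ has bounded moments, and*

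$$\mathbb E\max_p|\widehat S_{pp}-\mathbb E\widehat S_{pp}|^2\to0,\qquad\mathbb E\big|v^\top\{\operatorname{corr}_c(\widehat S)-\operatorname{corr}_c(\mathbb E\widehat S)\}v\big|\to0.$$

*Proof.* The variable $\|Y\|/\sqrt N$ has bounded moments, and so does $\|\widehat S\|$. For a unit vector $u$, the gradient of $u^\top\widehat Su$ in $Y$ has norm at most $CN^{-1/2}(1+\|Y\|/\sqrt N)^C$. The Gaussian Poincaré inequality gives variance $O(1/N)$. Hypercontractivity gives fourth central moment $O(N^{-2})$, and summing over coordinate vectors proves the first limit.

The map $x\mapsto\max(x,c)^{-1/2}$ is bounded and Lipschitz. By Cauchy–Schwarz, we may thus replace the random normalising diagonal by that of $\mathbb E\widehat S$. The variance bound then proves the second limit. □

## B.3 Proof of the Upper Bound in Theorem 3.1(i)

**Construction.** Fix $\epsilon>0$ and a finite $\epsilon$-net $\{b^i\}$ of $[-1,1]^J$ that avoids zero. Let $\mu_i$ be the limiting spectral law of $Z_{b^i}/n$ under the reference process. By Lemma A.2(ii), there is a polynomial $\chi_i$, bounded below on $\mathbb R$ by a positive constant, such that

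$$\int\chi_i\,d\mu_i=1,\qquad\int x\chi_i(x)\,d\mu_i(x)\geq\sigma_y(h_{b^i})-\epsilon.$$

For example, normalise $1+(x+K)^{2m}$ with $K$ and then $m$ large. Put $\widehat S_i=\chi_i(Z_{b^i}/n)$.

**Expansion of the mean.** By Isserlis' theorem, $\mathbb E\widehat S_i$ is a polynomial of bounded degree in $(\Delta_\ell)$. Its norm is bounded when $\max_\ell\|\Delta_\ell\|\leq1/2$. Restricting to lines through zero shows that its homogeneous part of degree $k$ has norm $O_\epsilon(\delta^k)$ on $\mathcal P_\delta$, where $\|\Delta_\ell\|\leq3\delta$.

The construction is equivariant under orthogonal transformations of the nodes. An equivariant linear map on symmetric matrices has the form $\Delta\mapsto\beta\Delta+\beta'(\operatorname{tr}\Delta)I$. Hence, in operator norm,

$$\mathbb E\widehat S_i=(1+\tau_i)I+\sum_\ell\beta^i_\ell\Delta_\ell+O_\epsilon(\delta^2)+o(1),\qquad\tau_i=O_\epsilon(\delta).\tag{10}$$

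**The linear coefficients.** Write $\mathbb E_0$ for expectation under the reference process. The score for an off-diagonal entry $(p,q)$ of $\Delta_\ell$ is $(Y^\top P_\ell Y)_{pq}$. Averaging over $p\neq q$ gives

$$b\cdot\beta^i=\frac1{n(n-1)}\sum_{p\neq q}\mathbb E_0(\widehat S_i)_{pq}(Z_b)_{pq}=n^{-2}\,\mathbb E_0\operatorname{tr}(\widehat S_iZ_b)+o(1).$$

Here we used that the diagonal entries of $Z_b$ have $L^2$ norm $O(\sqrt N)$. It follows that

$$b^i\cdot\beta^i\geq\sigma_y(h_{b^i})-\epsilon-o(1).$$

Positivity of $\widehat S_i$ and Lemma A.2(i), applied at the vertices of the cube, also give $|\beta^i|_1\leq1+2/\sqrt y+o(1)$.

Let $e_j$ be the $j$th coordinate vector. For large $N$, every $b$ in the cube therefore has a net point with

$$b\cdot(e_j-\beta^i)\leq B_j(y)+C\epsilon,$$

where $C$ does not depend on $\epsilon$. By the minimax theorem, some convex combination $\beta$ of the $\beta^i$ satisfies $|e_j-\beta|_1\leq B_j(y)+C\epsilon$.

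**The risk.** Let $\widehat S$ be the same combination of the $\widehat S_i$. Then $\widehat S\succeq cI$ for some fixed $c\in(0,1/2]$, so $\widehat\Lambda=\operatorname{corr}_c(\widehat S)$ is valid. The off-diagonal part of $\Delta_\ell$ is $\Lambda_\ell-I+O(\delta^2)$. For small $\delta$, (10) thus gives

$$\operatorname{corr}_c(\mathbb E\widehat S)=I+\sum_\ell\beta_\ell(\Lambda_\ell-I)+O_\epsilon(\delta^2)+o(1).$$

By Lemma B.1, the risk is at most $\delta\{B_j(y)+C\epsilon\}+O_\epsilon(\delta^2)+o(1)$. Let $N\to\infty$, $\delta\downarrow0$ and $\epsilon\downarrow0$, in that order. □

## B.4 Proof of Theorem 3.1(ii) and (iii)

(ii) By homogeneity we may rescale $b$ to make $x=1$ in the definition of $\sigma_y$. Thus $B_j(y)>0$ exactly when some $b\in\mathbb R^J$ satisfies

$$h_b<1,\qquad y(b_j-1)>\langle h_b^2/(1-h_b)\rangle.$$

Put $m=b_j-1$, which must be positive. Since $\sum_\ell r_\ell=1$, these $b$ correspond to $1-h_b=mu$ with $u\in\mathcal U_j$. The inequality becomes

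$$y>\langle u\rangle-2/m+\langle1/u\rangle/m^2.$$

The minimum of the right side over $m>0$ is $\langle u\rangle-\langle1/u\rangle^{-1}$, which proves the equivalence.

By (1), every candidate for $\mathcal U_1$ equals $-1$ at $\pi$, so $\gamma_1=\infty$. Replacing $x-r_j$ by $x-\bar r_j$ and optimising over $x$ gives

$$\sigma_y(r_j)\leq\bar r_j+2\sqrt{\langle r_j^2\rangle/y}.\tag{11}$$

Taking $b=e_j$ now proves (3).

(iii) By (6) and linear independence, there are uniformly bounded $g_N$ in the span of the shares with $N^{-1}\operatorname{tr}\{\mathsf T(g_N)P_\ell\}=\mathbf 1\{\ell=j\}$. Then $\widehat S=Y^\top\mathsf T(g_N)Y/N$ has mean $S_j/s_j$. Apply Lemma B.1 to $\operatorname{corr}_{1/2}(\widehat S)$. □

## B.5 Proof of Proposition 3.1

Under the reference process $Y=G$. Let $M$ agree with $G^\top H_bG$ on the edges and vanish elsewhere. The score identity and validity give

$$\sum_\ell b_\ell R_\ell=(nd)^{-1}\mathbb E\operatorname{tr}(\widehat\Lambda M)\leq d^{-1}\mathbb E\|M\|.$$

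To bound $\mathbb E\|M\|$, we may take $H_b$ diagonal. Choose even integers $k=o(N)$ with $\log n=o(k)$. Let $M_*$ be the off-diagonal part of $G_*^\top|H_b|G_*$, where $G_*$ is Gaussian with $d+k$ columns.

Expand $\mathbb E\operatorname{tr}M^k$ over closed walks and row indices. Each Gaussian moment is nonnegative, and depends on the walk only through the pattern of coincidences among its vertices. A pattern with $m\leq k$ distinct vertices occurs at most $nd^{m-1}$ times in $\mathcal G$. If it occurs at all, it occurs at least $d^m$ times in the complete graph on $d+k$ vertices. Hence

$$\mathbb E\|M\|^k\leq\frac nd\,\mathbb E\operatorname{tr}M_*^k\leq\frac{n(d+k)}d\,\mathbb E\|M_*\|^k.$$

Apply Lemma A.2(i) to $\pm|H_b|$, noting that $\sigma_y(-|h_b|)\leq\sigma_y(|h_b|)$. Bernstein's inequality controls the deviations of the deleted diagonal from $\operatorname{tr}|H_b|$. Together these show that $\|M_*\|\leq d\{\sigma_y(|h_b|)+\epsilon\}$ is overwhelming.

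Since $\mathbb E\|M_*\|^{2k}\leq(CN)^{2k}$, the complementary event contributes at most $(CN)^ke^{-cN}$ to the $k$th moment. Taking $k$th roots gives $\limsup d^{-1}\mathbb E\|M\|\leq\sigma_y(|h_b|)$. Inequality (4) follows from (11). □

# C Technical Proofs for Section 4

Put $A=T(f)^{1/2}QT(f)^{1/2}$. Then $X^\top QX=Y^\top AY$ and $\operatorname{tr}(AP_\ell)=s_\ell a_\ell$.

## C.1 Proof of Theorem 4.1(i)

Let $w$ attain $\kappa_j$. Choose $u\in\mathcal U_j$, for example $cr_1-r_j$ with $c$ large. For $\epsilon>0$, put $F=\mathsf T(w+\epsilon u)\succ0$. The assumptions give $\operatorname{tr}(AF)\to-\epsilon s_j<0$.

For any $\theta\geq0$ with $K=I+\theta A\succ0$, expanding $\|K^{-1/2}-K^{1/2}F^{1/2}\|_{\mathrm F}^2\geq0$ gives, for large $N$,

$$\operatorname{tr}K^{-1}\geq2\operatorname{tr}F^{1/2}-\operatorname{tr}(KF)\geq2\operatorname{tr}F^{1/2}-\operatorname{tr}F.$$

Therefore $D(A)\leq\operatorname{tr}\{(I-F^{1/2})^2\}$. Letting $N\to\infty$ and then $\epsilon\downarrow0$ yields $\limsup D(A)/N\leq\kappa_j$.

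Under the reference process, the block of the estimator on a largest clique has the law of $G^\top AG$ with $k$ columns. By Lemma A.1(ii), it is positive definite with probability tending to zero. Feasibility requires this block to be positive definite. □

## C.2 Proof of Theorem 4.1(ii) and Corollary 4.1

**Choice of weight.** For $z\in\mathbb R^{J-1}$, define

$$\Phi(z)=\sup\{\langle g/(1+g)\rangle:\ g>-1\text{ continuous and even},\ \langle gr_\ell\rangle=z_\ell\ (\ell\neq j)\}.$$

This function is concave and at most one. By linear independence it is finite near zero, so it has a supergradient $(c_\ell)$ there. With $w=\sum_{\ell\neq j}c_\ell r_\ell$, we obtain

$$\Phi(0)\geq\langle g/(1+g)-gw\rangle\quad\text{for all continuous even }g>-1.$$

This forces $w\geq0$, since otherwise the right side is unbounded. Taking $g=(w+\epsilon)^{-1/2}-1$ and letting $\epsilon\downarrow0$ gives $\Phi(0)\geq\langle(1-\sqrt w)^2\rangle\geq\kappa_j$.

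We may therefore fix $g>-1$ with $\langle gr_\ell\rangle=0$ for $\ell\neq j$ and $\langle g/(1+g)\rangle>y$. In particular, $\langle gr_j\rangle=\langle g\rangle>y$. By (6), there are $\epsilon_\ell\to0$ such that

$$A=\mathsf T\Big(g+\sum_{\ell\neq j}\epsilon_\ell r_\ell\Big)$$

satisfies $\operatorname{tr}(AP_\ell)=0$ exactly for $\ell\neq j$. Moreover $\operatorname{tr}(AP_j)\asymp N$. The estimator $\widehat S=s_jY^\top AY/\operatorname{tr}(AP_j)$ is unbiased for $S_j$.

**Positivity at the reference process.** For small fixed $\epsilon$ and large $N$, we have $D(A-\epsilon I)\geq k+\epsilon N$. Since $y<1$, Lemma A.1(i) shows that

$$G^\top AG\succeq\epsilon G^\top G\succeq c_0NI\tag{12}$$

is overwhelming for some $c_0>0$, whenever $G$ has at most $k$ columns.

**Other spectra.** Consider at most $k$ nodes, and suppose that $\Delta_\ell\preceq\tau I$ for all $\ell$ and $\Delta_j\succeq-\tau I$, where $\tau\geq0$. Take an independent centred Gaussian $Y'$ with covariance $\sum_\ell P_\ell\otimes(\tau I-\Delta_\ell)$. Then $G=(Y+Y')/\sqrt{1+\tau}$ is standard, and

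$$(1+\tau)\,\mathbb E(G^\top AG\mid Y)=Y^\top AY+\operatorname{tr}(AP_j)(\tau I-\Delta_j).$$

For sufficiently small $\tau$, the last term has norm at most $c_0N/2$. If $Y^\top AY\not\succ0$, the conditional expectation thus has least eigenvalue at most $c_0N/2$.

The map $M\mapsto\{c_0-\lambda_{\min}(M)/N\}_+$ is convex. The inequalities of Markov and Jensen give

$$\mathbb P(Y^\top AY\not\succ0)\leq\frac2{c_0}\,\mathbb E\{c_0-\lambda_{\min}(G^\top AG)/N\}_+\leq Ce^{-cN},\tag{13}$$

where the last step uses (12) and Cauchy–Schwarz.

**The theorem.** On each clique, a congruence reduces $S_j$ to $s_jI$, and (13) applies with $\tau=0$. A chordal graph has at most $n$ maximal cliques, so all clique blocks are positive definite with probability tending to one. On a chordal graph, this implies that a positive definite completion exists (Grone et al. 1984).

**The corollary.** Apply (13) with $\tau=3\delta$. Return $\operatorname{corr}_{1/2}(\widehat S/s_j)$ when it is a correlation matrix, and $I$ otherwise. By (13) and Lemma B.1, the second case has vanishing probability and the risk tends to zero uniformly on $\mathcal P_\delta$. Theorem 3.1 then gives $\kappa_j\leq\gamma_j$. □
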